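\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}

\title{Sharp lower bounds and fractal stability margins for uncertain linear positive systems with one periodic delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bounded time-varying delays do not affect the asymptotic stability of a linear positive system. When the system also contains a time-varying norm-bounded uncertainty, the available $L_p$ conditions carry a factor $(1-\eta)^{-1/p}$, where $\eta$ bounds the rate of the delay. We determine how far they can be improved for one uncertainty block with $q$ outputs, bounded in the induced $p$-norm, $1\le p<\infty$. Fix any continuously differentiable periodic output delay with maximal rate $\eta\in(0,1)$. We prove that the supremum of the inverse stability margin over all stable positive plants with static gain $M$ is $\min_{p\le r\le\infty}(1-\eta)^{-1/r}\|M\|_{r\to p}$. The worst loss of margin is therefore the factor $\min\{q,(1-\eta)^{-1}\}^{1/p}$, and it becomes $q^{1/p}$ if the same delay may also act on the state. For a class of scalar delay-difference equations with a sawtooth delay, uniformly continuous uncertainty and $1<p<\infty$, we compute the margin of each individual system. The exact factor is $(1-\eta)^{-D/p}$, where $D$ is a R\'enyi dimension of a self-similar measure. In a two-channel example, the margin is discontinuous at a dense set of algebraic rates in $[1/4,1/2]$.
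\end{abstract}

\section{Introduction}

Linear positive systems \cite{Farina:00} are unusually easy to analyze. Their $L_1$-, $L_2$- and $L_\infty$-gains are norms of the static gain matrix and can be obtained from linear or semidefinite programs \cite{Briat:13,Rantzer:15,Tanaka:11}. Small-gain conditions with constant scalings decide their robust stability exactly \cite{Colombino:16}, and static conditions extend to loops with time-varying gains \cite{Khong:15}.

Delays fit well into this picture. A positive system that is stable without delay remains so under constant delays \cite{Haddad:04} and under large classes of time-varying delays \cite{AitRami:09,Feyzmahdavian:14,Zhu:15}. Stability is also equivalent to a diagonal Riccati inequality \cite{Mason:12}; see \cite{Shen:20,Mason:26} for work on more general cones. Briat \cite{Briat:18} derived many of these facts from input-output arguments, and pointed out that the method accommodates additional uncertainties. He also observed a discrepancy. For a delay with $\dot h\le\eta<1$, the $L_2$ argument gives a Riccati inequality containing the factor $(1-\eta)^{-1}$, although the inequality without this factor is already necessary and sufficient for asymptotic stability. The reason is that one can work in $L_\infty$, where the delay has unit gain.

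This leads to the question studied here. A time-varying matrix $\Delta(t)$ bounded in the induced $p$-norm, such as the usual $\Delta(t)^T\Delta(t)\preceq I$, is handled exactly in $L_p$, whereas the delay is handled exactly in $L_\infty$. When both are present, how much of the rate-dependent factor is needed for \emph{asymptotic} stability? Does it help to know that there is only one delay, that it is smooth and periodic, or even its entire waveform? For a single block $\Delta(t)$ with $q$ rows and for $1\le p<\infty$, we prove the following statements.
\begin{enumerate}[(i)]
\item A stable positive plant with static gain $M$ and an output delay of rate at most $\eta<1$ has an inverse stability margin at most
\begin{equation}\label{eq:intro}
\min_{p\le r\le\infty}(1-\eta)^{-1/r}\|M\|_{r\to p}.
\end{equation}
The choice $r=p\in\{1,2\}$ gives the conditions of \cite{Briat:18} (Proposition \ref{prop:suff}).
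\item For \emph{every} continuously differentiable periodic delay with maximal rate $\eta\in(0,1)$ and for \emph{every} $M$, the bound \eqref{eq:intro} is approached by finite-dimensional positive plants with static gain $M$. No condition that uses only the static gain and the waveform of the delay can do better (Theorem \ref{th:main}).
\item For each such delay, the worst loss of margin is the factor $\min\{q,(1-\eta)^{-1}\}^{1/p}$. It is $q^{1/p}$, however small $\eta$ is, when the delay may also act on the state (Corollary \ref{cor:loss}).
\item For $p>1$ and uniformly continuous $\Delta$, a class of scalar delay-difference equations with a sawtooth delay has inverse margin exactly $(1-\eta)^{-D/p}\|M\|_p$. Here $D\in[0,1]$ is the R\'enyi dimension of order $1-1/p$ of an explicit self-similar measure (Theorem \ref{th:exact}).
\item For one such equation, with two channels, $p=2$ and $\eta\in[1/4,1/2]$, the bound \eqref{eq:intro} is exact if and only if $1-\eta$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Its stability region is not semialgebraic (Corollary \ref{cor:arith}).
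\end{enumerate}

Statement (i) is a short interpolation between the $L_p$ argument of \cite{Briat:13,Briat:18} and the $L_\infty$ argument of \cite{Briat:13,Zhu:15}. The main contributions are (ii) and (iv), for which we know of no precedent. They do not follow from the known gain of the delay operator, because a large $L_p$-gain does not imply instability. We build exponentially growing solutions by reading the delay near one instant of each period, where it acts as an affine contraction of time.

Periodic delays have been studied as circle maps in \cite{Otto:17}. On the fractal side we rely on the dimension theorems of Hochman \cite{Hochman:14} and of Rapaport and Varj\'u \cite{Rapaport:24}, the latter building on \cite{Varju:19}. The passage from such theorems to R\'enyi dimensions of order less than one is due to Barral and Feng \cite{Barral:21}.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} contains the definitions and the dimension theorem that we use. Section \ref{sec:general} studies a scalar recursion along affine contractions. It is applied to systems with discrete delays in Section \ref{sec:discrete} and to delay-difference equations in Section \ref{sec:difference}.\\

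\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise, while $\prec$ refers to definiteness. We write $\one_q$ for the vector of $q$ ones, $\col$ for vertical stacking and $r'$ for the conjugate exponent of $r$. We set $\|M\|_{r\to p}:=\max_{\|u\|_r=1}\|Mu\|_p$ and $\|M\|_p:=\|M\|_{p\to p}$. For probability vectors, $H(\alpha):=-\sum_j\alpha_j\log\alpha_j$ and $\KL(\alpha\|\pi):=\sum_j\alpha_j\log(\alpha_j/\pi_j)$, with natural logarithms. For a vector $g$ and a word $\omega\in\{1,\ldots,q\}^n$, we put $g_\omega:=g_{\omega_1}\cdots g_{\omega_n}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{System definition}

Fix $p\in[1,\infty)$ and consider the uncertain system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i(t))+Ew(t),\\
z(t)&=C_0x(t)+\sum_{i=1}^NC_ix(t-h_i(t)),\\
w(t)&=\Delta(t)z(t),
\end{aligned}
\end{equation}
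with $w(t)\in\R^q$, $z(t)\in\R^m$ and a continuous initial condition. We call it positive when $A_0$ is Metzler and the other constant matrices are nonnegative. No sign condition is imposed on $\Delta$. A delay $h:\R_{\ge0}\to\R_{\ge0}$ has \emph{rate at most} $\eta$ if $h(t)-h(s)\le\eta(t-s)$ whenever $t\ge s$.

\begin{definition}\label{def:mu}
For given delays, the system is robustly stable at level $\delta$ if all its solutions tend to zero for every uniformly continuous $\Delta$ with $\sup_t\|\Delta(t)\|_p\le\delta$. The supremum of these levels is the stability margin. Its inverse is denoted by $\mu_p$.
\end{definition}

The regularity of $\Delta$ plays no role in Section \ref{sec:discrete}. The upper bounds there hold for measurable $\Delta$, and the lower bounds use continuous, periodic and nonnegative $\Delta$.

\subsection{Norms and gains}

Let $\bar A:=\sum_{i=1}^NA_i$ and $\bar C:=\sum_{i=1}^NC_i$. For $\kappa\ge0$ such that $A_0+\kappa\bar A$ is Hurwitz stable, define the nonnegative matrix
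\[
G(\kappa):=-(C_0+\kappa\bar C)(A_0+\kappa\bar A)^{-1}E.
\]
The static gain from $w$ to $z$ is $G(1)$. For $M\in\R_{\ge0}^{m\times q}$ and $\lambda\in(0,1]$, let
\begin{equation}\label{eq:gamma}
\gamma_p(M,\lambda):=\min_{p\le r\le\infty}\lambda^{-1/r}\|M\|_{r\to p}.
\end{equation}
This quantity is continuous in $\lambda$. For a row matrix we have $\|g^T\|_{r\to p}=\|g\|_{r'}$. For $g\ge0$, $g\ne0$ and $r>1$, the Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
\log\|g\|_{r'}=\max_\alpha\Big\{\sum_j\alpha_j\log g_j+\Big(1-\frac1r\Big)H(\alpha)\Big\},
\end{equation}
where $\alpha$ ranges over the probability vectors supported on $\{j:g_j>0\}$. The next result reduces \eqref{eq:gamma} to the case of a single output.

\begin{proposition}\label{prop:minimax}
Let $1<p<\infty$. There exists $v\ge0$ with $\|v\|_{p'}=1$ and $\gamma_p(v^TM,\lambda)=\gamma_p(M,\lambda)$.
\end{proposition}
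\begin{proof}
Put $\theta=1/r\in[0,1/p]$ and $v_i=y_i^{1/p'}$, with $y$ in the probability simplex. Let $f(\theta,y):=\lambda^{-\theta}\|M^Tv\|_{r'}$. By duality and since $M\ge0$, we have $\gamma_p(M,\lambda)=\min_\theta\max_yf$.

By \eqref{eq:gibbs}, $f(\cdot,y)$ is log-convex or identically zero. The function $(\sum_iM_{ij}y_i^{1/p'})^{p'}$ is concave in $y$ by the reverse Minkowski inequality. Since $r'\le p'$, raising it to the power $r'/p'$ and summing over $j$ preserves concavity, so $f(\theta,\cdot)$ is quasiconcave. As $f$ is continuous, Sion's minimax theorem \cite{Sion:58} allows us to exchange the minimum and the maximum.
\end{proof}

\subsection{Self-similar measures}\label{sec:selfsimilar}

Let $\lambda\in(0,1)$ and $c_1,\ldots,c_q\in[0,1-\lambda)$. Define
\[
\phi_j(\xi):=\lambda\xi+c_j,\qquad \phi_\omega:=\phi_{\omega_1}\circ\cdots\circ\phi_{\omega_n},\qquad K(\omega):=\lfloor\lambda^{-n}\phi_\omega(0)\rfloor .
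\]
We have $\phi_\omega(0)=\sum_{i=1}^nc_{\omega_i}\lambda^{i-1}\in[0,1-\lambda^n]$, so $K$ takes at most $\lambda^{-n}$ values on the words of length $n$. The maps have an \emph{exact overlap} if $\phi_\omega=\phi_{\omega'}$ for two distinct words of the same length.

Let the letters be independent with law $\alpha$. We denote by $P_n^\alpha$ the law of $K(\omega_1\ldots\omega_n)$ on $\Z$. The \emph{self-similar measure} $\nu_\alpha$ is the law of $X=\sum_{i\ge1}c_{\omega_i}\lambda^{i-1}$. For $\sigma\in(0,1)$, its \emph{R\'enyi dimension of order} $\sigma$ is
\begin{equation}\label{eq:renyi}
D_\sigma(\nu_\alpha):=\limsup_{n\to\infty}\frac{\log\sum_\ell P_n^\alpha(\ell)^\sigma}{(1-\sigma)\,n\log(1/\lambda)}\in[0,1].
\end{equation}
The usual definition has $\nu_\alpha([\ell\lambda^n,(\ell+1)\lambda^n))$ in place of $P_n^\alpha(\ell)$. The two agree because $\lfloor\lambda^{-n}X\rfloor-K\in\{0,1\}$, so that the sums differ by a factor of at most two. For the same reason, the corresponding entropies differ by at most $\log2$.

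\begin{theorem}[\cite{Hochman:14}, {\cite[Appendix A]{Rapaport:24}}]\label{th:hochman}
Assume that $c_1,\ldots,c_q$ are rational and that there is no exact overlap. Then, for every positive probability vector $\alpha$,
\[
\lim_{n\to\infty}\frac1nH(P_n^\alpha)=\min\{H(\alpha),\log(1/\lambda)\}.
\]
\end{theorem}

The references state this as $\dim\nu_\alpha=\min\{1,H(\alpha)/\log(1/\lambda)\}$. The entropy form is equivalent because self-similar measures are exact dimensional \cite{Feng:09}. The case of algebraic $\lambda$ is due to Hochman, and Section \ref{sec:discrete} needs only rational $\lambda$.

\section{Growth of positive recursions along affine contractions}\label{sec:general}

Both of our applications reduce to the recursion
\begin{equation}\label{eq:rec}
F_i(\xi)=\sum_{j=1}^qg_j\,u^i_j(\phi_j(\xi))\,F_{i-1}(\phi_j(\xi)),
\end{equation}
where $g\in\R^q_{>0}$ and the vector $u^i(s)$ stands for the uncertainty at position $s$ of a time window. Iterating gives
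\begin{equation}\label{eq:paths}
F_n(\xi)=\sum_{|\omega|=n}g_\omega\,U_\omega(\xi)\,F_0(\phi_\omega(\xi)),\qquad
U_\omega(\xi):=\prod_{i=1}^nu^i_{\omega_i}(s_i),\qquad s_i:=\phi_{\omega_i}\circ\cdots\circ\phi_{\omega_n}(\xi).
\end{equation}
In this section $1<p<\infty$, and we set
\begin{equation}\label{eq:Lambda}
\pi_j:=\frac{g_j^{p'}}{\|g\|_{p'}^{p'}},\qquad Z_n:=\sum_\ell P_n^\pi(\ell)^{1/p'},\qquad
\Lambda:=\|g\|_{p'}\limsup_{n\to\infty}Z_n^{1/n}.
\end{equation}
Thus $g_\omega=\|g\|_{p'}^n\pi_\omega^{1/p'}$. By \eqref{eq:renyi}, $\Lambda=\|g\|_{p'}\lambda^{-D/p}$ with $D=D_{1/p'}(\nu_\pi)$.

\subsection{Construction of the uncertainty}

We first show that the growth rate $\Lambda$ can be achieved uniformly on the interval $J:=[-1,2]$. Each $\phi_j$ maps $J$ into its interior, which will leave room for perturbations.

\begin{proposition}\label{prop:amplify}
Assume that $\delta\Lambda>1$. Then there exist $n\ge1$ and continuous maps $u^1,\ldots,u^n:\R\to\R^q_{>0}$, with $\|u^i(s)\|_p=1$ for all $s$, such that the solution of \eqref{eq:rec} with $F_0\equiv1$ satisfies $\delta^nF_n\ge4$ on $J$.
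\end{proposition}
\begin{proof}
Define $V_0(s):=e^{-|s|}$ and $V_l(s):=\sum_j\pi_jV_{l-1}(\phi_j^{-1}(s))$, so that $V_n=\sum_{|\omega|=n}\pi_\omega V_0\circ\phi_\omega^{-1}$. For a given $n$, let
\[
u^i_j(s):=\left(\frac{\pi_jV_{n-i}(\phi_j^{-1}(s))}{V_{n-i+1}(s)}\right)^{1/p}.
\]
These maps are positive and continuous, and they have unit $p$-norm. With $s_{n+1}:=\xi$ we have $\phi_{\omega_i}^{-1}(s_i)=s_{i+1}$. The product in \eqref{eq:paths} therefore telescopes to $U_\omega(\xi)^p=\pi_\omega V_0(\xi)/V_n(\phi_\omega(\xi))$, and
\begin{equation}\label{eq:Fn}
F_n(\xi)=\|g\|_{p'}^n\sum_{|\omega|=n}\pi_\omega\left(\frac{V_0(\xi)}{V_n(\phi_\omega(\xi))}\right)^{1/p}.
\end{equation}

Write $P=P_n^\pi$ and $\tilde P(\ell):=\sum_{\ell'}P(\ell')e^{-|\ell-\ell'|}$. For $\xi\in J$, the number
\[
\phi_{\omega'}^{-1}(\phi_\omega(\xi))=\xi+\lambda^{-n}\big(\phi_\omega(0)-\phi_{\omega'}(0)\big)
\]
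is within $3$ of $K(\omega)-K(\omega')$. Hence $V_n(\phi_\omega(\xi))\le e^3\tilde P(K(\omega))$. Since also $V_0(\xi)\ge e^{-2}$, we get from \eqref{eq:Fn} that
\[
F_n(\xi)\ge e^{-5/p}\|g\|_{p'}^nR_n,\qquad R_n:=\sum_\ell P(\ell)\tilde P(\ell)^{-1/p}.
\]

Subadditivity of $t\mapsto t^{1/p'}$ gives $\sum_\ell\tilde P(\ell)^{1/p'}\le bZ_n$, where $b:=\sum_{\ell\in\Z}e^{-|\ell|/p'}$. By H\"older's inequality,
\[
Z_n=\sum_\ell\big(P(\ell)\tilde P(\ell)^{-1/p}\big)^{1/p'}\big(\tilde P(\ell)^{1/p'}\big)^{1/p}\le R_n^{1/p'}(bZ_n)^{1/p}.
\]
Thus $R_n\ge b^{-p'/p}Z_n$, and $\delta^nF_n\ge e^{-5/p}b^{-p'/p}(\delta\|g\|_{p'})^nZ_n$ on $J$. The right-hand side is unbounded in $n$ because $\delta\Lambda>1$.
\end{proof}

The number $u_j^i(s)^p$ is the posterior probability of the letter $j$ given the position $s$. The uncertainty thus spends its budget on the channels that are likely to be read at that instant. The comparison of $R_n$ with $Z_n$ is a version of the known equivalence between two definitions of R\'enyi dimensions \cite{Barbaroux:01}.

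\subsection{Comparison with the static gain}

Statement (ii) below is, in different variables, the homogeneous case of a formula of Barral and Feng \cite{Barral:21}. We include its short proof.

\begin{proposition}\label{prop:compare}
The following statements hold:
\begin{enumerate}[(i)]
\item $\Lambda\le\gamma_p(g^T,\lambda)$.
\item If the $c_j$ are rational and there is no exact overlap, then $\Lambda=\gamma_p(g^T,\lambda)$.
\item If there is an exact overlap and $H(\pi)<\log(1/\lambda)$, then $\Lambda<\gamma_p(g^T,\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof of (i).} Let $r\in[p,\infty]$ and $s:=r'/p'\le1$. Let $Y_n$ be the sum of the $s$-th powers of the probabilities of the distinct values of $\phi_\omega(0)$, where the $n$ letters are independent with law $\pi$. Merging values cannot increase such a sum. Hence
\[
\sum_\ell P_n^\pi(\ell)^s\le Y_n\le\Big(\sum_j\pi_j^s\Big)^n,\qquad Y_{n+l}\le Y_nY_l.
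\]
Since $P_n^\pi$ has at most $\lambda^{-n}$ atoms, H\"older's inequality yields
\begin{equation}\label{eq:ZY}
Z_n\le\lambda^{-n/r}Y_n^{1/r'}.
\end{equation}
As $(\sum_j\pi_j^s)^{1/r'}=\|g\|_{r'}/\|g\|_{p'}$, we obtain $\Lambda\le\lambda^{-1/r}\|g\|_{r'}$.

\noindent\textbf{Proof of (ii).} Let $\alpha$ be a positive probability vector. Jensen's inequality gives
\[
\log Z_n\ge\sum_\ell P_n^\alpha(\ell)\log\frac{P_n^\pi(\ell)^{1/p'}}{P_n^\alpha(\ell)}
=\frac1pH(P_n^\alpha)-\frac1{p'}\KL(P_n^\alpha\|P_n^\pi).
\]
By the log-sum inequality, $\KL(P_n^\alpha\|P_n^\pi)\le n\KL(\alpha\|\pi)$. Theorem \ref{th:hochman} and the definition of $\pi$ then give
\begin{align*}
\log\Lambda&\ge\sum_j\alpha_j\log g_j+\frac1{p'}H(\alpha)+\frac1p\min\{H(\alpha),\log(1/\lambda)\}\\
&=\min_{0\le\theta\le1/p}\Big\{\sum_j\alpha_j\log g_j+(1-\theta)H(\alpha)+\theta\log(1/\lambda)\Big\}.
\end{align*}
By continuity this holds on the whole simplex. The last expression in braces is concave in $\alpha$ and affine in $\theta$. We maximize over $\alpha$, exchange the maximum and the minimum, and use \eqref{eq:gibbs} to get $\Lambda\ge\gamma_p(g^T,\lambda)$.

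\noindent\textbf{Proof of (iii).} The derivative of $\theta\mapsto\theta\log(1/\lambda)+\log\|g\|_{1/(1-\theta)}$ at $\theta=1/p$ equals $\log(1/\lambda)-H(\pi)>0$. The minimum in \eqref{eq:gamma} is therefore attained at some $r>p$, for which $s<1$. An exact overlap of length $n_0$ then gives $Y_{n_0}<(\sum_j\pi_j^s)^{n_0}$. Submultiplicativity implies $\lim_nY_n^{1/n}<\sum_j\pi_j^s$, and \eqref{eq:ZY} gives the strict inequality.
\end{proof}

\section{Robust stability of linear positive systems with discrete delays}\label{sec:discrete}

\subsection{Upper bound -- the rate-bounded delay case}

The exponent used for integration in time need not be the one that bounds the uncertainty. This gives a family of sufficient conditions.

\begin{proposition}\label{prop:suff}
Assume that the system \eqref{eq:sys} is positive and that its delays have rate at most $\eta\in[0,1)$. Let $r\in[p,\infty]$ and $\kappa:=(1-\eta)^{-1/r}$. If $A_0+\kappa\bar A$ is Hurwitz stable, then $\mu_p\le\|G(\kappa)\|_{r\to p}$.
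\end{proposition}
\begin{proof}
Let $\delta\|G(\kappa)\|_{r\to p}<1$ and $\|\Delta(t)\|_p\le\delta$. If $r=\infty$, the hypotheses persist for large finite $r$ by continuity, so we assume that $r<\infty$. For a signal $f$, let $[f]$ be the vector of the $L_r[0,t_f]$-norms of its components. The symbol $O(1)$ denotes terms bounded independently of $t_f$.

Under $t\mapsto t-h_i(t)$, the preimage of an interval of length $l$ has measure at most $l/(1-\eta)$. Hence $[x(\cdot-h_i(\cdot))]\le\kappa[x]+O(1)$. Since $A_0+\kappa\bar A$ is Metzler and Hurwitz stable, $A_0$ is Hurwitz stable and the nonnegative matrix $-\kappa A_0^{-1}\bar A$ is Schur stable. Variation of constants and Young's inequality give
\[
[x]\le-A_0^{-1}\big(\kappa\bar A[x]+E[w]\big)+O(1).
\]
It follows that $[x]\le-(A_0+\kappa\bar A)^{-1}E[w]+O(1)$ and $[z]\le G(\kappa)[w]+O(1)$.

We have $\|w(t)\|_r\le\|w(t)\|_p\le\delta\|z(t)\|_p$. Together with Minkowski's inequality in $L_{r/p}$, this gives
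\[
\|[w]\|_r\le\delta\Big(\int_0^{t_f}\|z(t)\|_p^r\,dt\Big)^{1/r}\le\delta\|[z]\|_p\le\delta\|G(\kappa)\|_{r\to p}\|[w]\|_r+O(1).
\]
Thus $w$, $x$ and $\dot x$ belong to $L_r[0,\infty)$, which implies that $x(t)\to0$.
\end{proof}

For constant delays we recover $\mu_p\le\|G(1)\|_p$. The reverse inequality holds for all delays, since a constant rank-one $\Delta$ of norm $1/\|G(1)\|_p$ creates a nonzero equilibrium when $G(1)\ne0$. The ratio $\mu_p/\|G(1)\|_p$ therefore measures the loss of margin caused by the variation of the delays.

\subsection{Lower bound -- the periodic delay case}

For $M\in\R_{\ge0}^{m\times q}$ and an integer $k\ge1$, let $\mathcal S_k(M)$ be the set of positive systems \eqref{eq:sys}, of any order and with $N=1$, such that $A_0+\kappa A_1$ is Hurwitz stable and $G(\kappa)=\kappa^kM$ for all $\kappa\ge0$. In such a system, a signal crosses the delay $k$ times on its way from $w$ to $z$. The set $\mathcal S_1(M)$ contains all stable positive plants with an output delay and static gain $M$, namely
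\begin{equation}\label{eq:outputdelay}
\dot x(t)=A_0x(t)+E\Delta(t)C_1x(t-h(t)),\qquad -C_1A_0^{-1}E=M.
\end{equation}

\begin{theorem}\label{th:main}
Let $1\le p<\infty$ and let $h\ge0$ be any continuously differentiable periodic delay with $\eta:=\max_t\dot h(t)\in(0,1)$. Then, for every nonzero $M\in\R^{m\times q}_{\ge0}$ and every $k\ge1$,
\[
\sup_{\mathcal S_k(M)}\mu_p=\gamma_p\big(M,(1-\eta)^k\big).
\]
For $k=1$, the supremum may be restricted to systems of the form \eqref{eq:outputdelay}.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:suff}. For the lower bound, assume first that $p>1$ and let $\delta\gamma_p(M,(1-\eta)^k)>1$. We construct a system in $\mathcal S_k(M)$ that is not robustly stable at level $\delta$.

\noindent\textbf{Step 1: the affine model.} Choose a rational $a\in(1-\eta,1)$ whose reduced denominator is at least $q$, and which is so close to $1-\eta$ that $\lambda:=a^k$ satisfies $\delta\gamma_p(M,\lambda)>1$. Let $c_j:=(1-\lambda)(j-1)/q$. An exact overlap would make $\lambda$ a root of a nonzero integer polynomial with coefficients of modulus less than $q$. The denominator of $\lambda$ would divide its leading coefficient, which is impossible.

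Take $v$ from Proposition \ref{prop:minimax} and put $g:=M^Tv$. We apply Section \ref{sec:general} to the letters $j$ with $g_j>0$, and set $u_j^i:=0$ for the other letters. Proposition \ref{prop:compare}(ii) gives $\delta\Lambda>1$. Let $n$, $u^1,\ldots,u^n$ and $F_0,\ldots,F_n$ be given by Proposition \ref{prop:amplify}. They are fixed from now on, and we extend $u^i$ to all $i\in\Z$ with period $n$.

\noindent\textbf{Step 2: the system.} Let $T$ be a period of $h$ and let $\tau(t):=t-h(t)$. Since $\dot h$ takes the values $0$ and $\eta$, there is $t_*\ge T$ with $\dot\tau(t_*)=a$. Choose $d>0$ such that $h(t_*)+d$ is a multiple of $T$, and put $S:=k(h(t_*)+d)$. For small $\varepsilon>0$, define the disjoint time windows
\[
t_i(\xi):=t_*+iS+\varepsilon\xi,\qquad\xi\in J.
\]
Set $\Delta(t_{i-1}(s)):=\delta u^i(s)v^T$ for $s\in J$, and interpolate linearly between consecutive windows. Then $\Delta$ is continuous, periodic and nonnegative, and $\|\Delta(t)\|_p\le\delta$.

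Let $\mathcal L_b$ be the chain of $R$ first-order filters with transfer function $(1+bs/R)^{-R}$. It is internally positive, and its impulse response is a probability density with mean $b$ and variance $b^2/R$. Define the plant by
\[
y_{j,1}=\mathcal L_{d-\varepsilon c_j}w_j,\qquad y_{j,l+1}=\mathcal L_d(y_{j,l}\circ\tau)\quad(1\le l<k),\qquad z=M\col_{j=1}^q(y_{j,k}\circ\tau).
\]
The matrix $A_0+\kappa A_1$ is triangular with a negative diagonal, and $G(\kappa)=\kappa^kM$. The plant thus belongs to $\mathcal S_k(M)$, and it has the form \eqref{eq:outputdelay} when $k=1$. Using Chebyshev's inequality, we choose $R=R(\varepsilon)$ so that each impulse response has mass at least $1-\varepsilon$ within distance $\varepsilon^2$ of its mean.

\noindent\textbf{Step 3: from one window to the next.} Consider the solution whose initial condition has all its entries equal to one. Since $\Delta\ge0$, its state is positive at all times. Each filter, with input $f\ge0$, therefore has an output at least
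\[
(1-\varepsilon)\min_{|b'-b|\le\varepsilon^2}f(t-b')
\]
at every time $t\ge b+\varepsilon^2$. Applying this $k$ times gives, for $i\ge1$ and $\xi\in J$,
\[
y_{j,k}(\tau(t_i(\xi)))\ge(1-\varepsilon)^k\min w_j(t^{(k)}).
\]
Here $t^{(0)}=t_i(\xi)$ and $t^{(l)}=\tau(t^{(l-1)})-b_l$. The minimum is over $|b_l-d|\le\varepsilon^2$ for $l<k$ and $|b_k-d+\varepsilon c_j|\le\varepsilon^2$. By the periodicity of $h$ and since $\dot\tau(t_*)=a$, we have
\begin{align*}
t^{(l)}&=t_*+iS-l(h(t_*)+d)+\varepsilon a^l\xi+o(\varepsilon),\qquad l<k,\\
t^{(k)}&=t_*+(i-1)S+\varepsilon(\lambda\xi+c_j)+o(\varepsilon),
\end{align*}
uniformly in $i$, $\xi$ and the $b_l$. In particular, all these times are positive for small $\varepsilon$, as the filter estimate requires.

Let $\zeta_i(\xi):=v^Tz(t_i(\xi))$. We have shown that there is $\beta(\varepsilon)\to0$ such that
\begin{equation}\label{eq:perturbed}
\zeta_i(\xi)\ge\delta(1-\varepsilon)^k\sum_jg_j\min_{|s-\phi_j(\xi)|\le\beta(\varepsilon)}u^i_j(s)\zeta_{i-1}(s),\qquad i\ge1,\ \xi\in J.
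\end{equation}
The points $s$ in \eqref{eq:perturbed} lie in $J$ for small $\varepsilon$, because $\phi_j(J)$ is contained in the interior of $J$.

\noindent\textbf{Step 4: growth.} The finitely many functions $u_j^iF_{i-1}$ with $g_j>0$ and $1\le i\le n$ are positive and continuous on $J$. For small $\varepsilon$, they therefore satisfy
\[
(1-\varepsilon)^k(u_j^iF_{i-1})(s)\ge2^{-1/n}(u_j^iF_{i-1})(s')\qquad\text{for }s,s'\in J,\ |s-s'|\le\beta(\varepsilon).
\]
Induction in \eqref{eq:perturbed} gives $\zeta_i\ge2^{-i/n}\delta^iF_i\min_J\zeta_0$ on $J$ for $i\le n$. Hence $\min_J\zeta_n\ge2\min_J\zeta_0>0$. The same argument applies to each subsequent group of $n$ windows, so $\min_J\zeta_{ln}\ge2^l\min_J\zeta_0$ for all $l$. The solution is unbounded.

\noindent\textbf{Step 5: the case $p=1$.} For $p>1$ we have $\|\Delta\|_1\le q^{1/p'}\|\Delta\|_p$, so $\mu_1\ge q^{-1/p'}\mu_p$. We also have $\gamma_p\ge m^{-1/p'}\gamma_1$. It follows that $\sup\mu_1\ge(mq)^{-1/p'}\gamma_1(M,(1-\eta)^k)$, and we let $p\downarrow1$.
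\end{proof}

The delay in this theorem is prescribed, is shared by all the channels, and may have an arbitrarily small amplitude. It nevertheless reaches a bound that is valid for any number of independent delays with the same rate. The order of the plant is allowed to grow, so conditions that use more of the dynamics than the static gain may still do better on a particular plant.

\subsection{The worst loss of margin}

\begin{corollary}\label{cor:loss}
Let $p$, $h$ and $\eta$ be as in Theorem \ref{th:main}. Then the following statements hold:
\begin{enumerate}[(i)]
\item The supremum of $\mu_p/\|M\|_p$ over all nonzero $M\in\R_{\ge0}^{m\times q}$ and all systems in $\mathcal S_k(M)$ is $\min\{q,(1-\eta)^{-k}\}^{1/p}$.
\item The supremum of $\mu_p$ over all positive systems with $N=1$, $A_0+A_1$ Hurwitz stable and $G(1)=M\ne0$ is $\|M\one_q\|_p$. The worst loss over all $M$ is $q^{1/p}$.
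\item Let $p>1$, and let $u\ge0$ satisfy $\|u\|_p=1$ and $\|Mu\|_p=\|M\|_p>0$. Put $\alpha_j:=u_j^p$. If $\eta\le1-e^{-H(\alpha)}$, then $\sup_{\mathcal S_1(M)}\mu_p=(1-\eta)^{-1/p}\|M\|_p$.
\end{enumerate}
\end{corollary}
\begin{proof}
The choices $r=p$ and $r=\infty$ give $\gamma_p(M,\lambda)\le\min\{q,1/\lambda\}^{1/p}\|M\|_p$. Equality holds for $M=\one_m\one_q^T$, for which $\|M\|_{r\to p}=q^{1/p-1/r}\|M\|_p$. This proves (i).

The upper bound in (ii) is Proposition \ref{prop:suff} with $r=\infty$. Since $\|M\|_{r\to p}\ge q^{-1/r}\|M\one_q\|_p$, we have $\gamma_p(M,(1-\eta)^k)=\|M\one_q\|_p$ as soon as $(1-\eta)^k\le1/q$. This gives the lower bound. The ratio $\|M\one_q\|_p/\|M\|_p$ is at most $q^{1/p}$, with equality for $M=\one_m\one_q^T$.

For (iii), choose $v\ge0$ with $\|v\|_{p'}=1$ and $v^TMu=\|M\|_p$, and let $g=M^Tv$. Equality in H\"older's inequality forces $g_j=\|M\|_p\alpha_j^{1/p'}$. By \eqref{eq:gibbs},
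\[
\|M\|_{r\to p}\ge\|g\|_{r'}\ge\|M\|_p\,e^{(1/p-1/r)H(\alpha)}\ge\|M\|_p(1-\eta)^{1/r-1/p}.
\]
Hence the minimum defining $\gamma_p(M,1-\eta)$ is attained at $r=p$.
\end{proof}

These statements answer the question on the two Riccati inequalities. For $p=2$, $N=1$ and $C_0=0$, the $L_2$ conditions of \cite{Briat:18} ask for diagonal matrices $P,Q\succ0$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
A_0^TP+PA_0+Q&PA_1&PE&0\\
\star&-\vartheta Q&0&C_1^T\\
\star&\star&-\delta^{-1}I&0\\
\star&\star&\star&-\delta^{-1}I
\end{bmatrix}\prec0,
\end{equation}
with $\vartheta=1$ for constant delays and $\vartheta=1-\eta$ for time-varying ones. Rescale the second block and apply the constant-delay result of \cite{Briat:18}. This shows that \eqref{eq:lmi} is feasible if and only if $A_0+\vartheta^{-1/2}A_1$ is Hurwitz stable and $\delta\|G(\vartheta^{-1/2})\|_2<1$.

On $\mathcal S_1(M)$ this condition reads $\delta\|M\|_2<\sqrt\vartheta$. By statement (i), if $q\ge(1-\eta)^{-1}$, then no $\vartheta>1-\eta$ gives a valid condition for robust asymptotic stability, even for the one given periodic delay. Two channels suffice when $\eta\le1/2$. Statement (iii) gives the same conclusion at small rates for every $M$ that has a nonnegative worst-case input with at least two nonzero entries.

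\section{Robust stability of linear positive delay-difference equations}\label{sec:difference}

\subsection{Exact margin -- the sawtooth delay case}

We now compute the margin of individual systems. Let $\eta\in(0,1)$, $g\in\R^q_{>0}$ and $d_1,\ldots,d_q\in(1-\eta,1]$, and consider
\begin{equation}\label{eq:diff}
z(t)=\sum_{j=1}^qg_jw_j(t-d_j-h(t))\quad(t\ge1),\qquad w(t)=\Delta(t)z(t),\qquad h(t)=\eta(t-\lfloor t\rfloor).
\end{equation}
Here $z$ is scalar, with a bounded initial condition on $[0,1)$, and $\Delta(t)\in\R^q$. The delay has rate at most $\eta$ and the static gain is $M=g^T$, with $\|M\|_p=\|g\|_{p'}$. We define $\mu_p$ as in Definition \ref{def:mu}. In this section, the uniform continuity of $\Delta$ is used in the upper bound.

Put $\lambda:=1-\eta$ and $c_j:=1-d_j$. For an integer $i\ge1$ and $\xi\in[0,1)$, we have
\[
i+\xi-d_j-h(i+\xi)=i-1+\phi_j(\xi),\qquad \phi_j(\xi)\in[0,1).
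\]
Hence $F_i(\xi):=z(i+\xi)$ satisfies \eqref{eq:rec} on $[0,1)$, with $u^i(s)=\Delta(i-1+s)$.

\begin{theorem}\label{th:exact}
Let $1<p<\infty$. Let $\nu_\pi$ be the self-similar measure with ratio $1-\eta$, translations $1-d_j$ and weights $\pi_j=g_j^{p'}/\|g\|_{p'}^{p'}$. Then the system \eqref{eq:diff} has
\[
\mu_p=(1-\eta)^{-D/p}\|g\|_{p'},\qquad D=D_{1-1/p}(\nu_\pi).
\]
\end{theorem}
\begin{proof}
The right-hand side is the number $\Lambda$ in \eqref{eq:Lambda}.

\noindent\textbf{Proof that $\mu_p\ge\Lambda$.} Let $\delta\Lambda>1$, take $u^1,\ldots,u^n$ from Proposition \ref{prop:amplify}, and extend them periodically in $i$. Let $\bar s:=\lambda+\max_jc_j<1$. Set $\Delta(i-1+s):=\delta u^i(s)$ for $s\in[0,\bar s]$, and interpolate linearly on the remaining intervals, which the recursion never reads. This $\Delta$ is continuous and periodic, with norm at most $\delta$. The solution with $z=1$ on $[0,1)$ satisfies $z\ge4^l$ on $[ln,ln+1)$ for every $l$.

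\noindent\textbf{Proof that $\mu_p\le\Lambda$.} Let $\delta<\delta'<1/\Lambda$, and let $\Delta$ be uniformly continuous with $\|\Delta(t)\|_p\le\delta$. There is an integer $B$ such that
\begin{equation}\label{eq:envelope}
\Big\|\col_{j=1}^q\Big(\sup_{t\in I}|\Delta_j(t)|\Big)\Big\|_p\le\delta'\qquad\text{for every interval $I$ of length at most }1/B.
\end{equation}
Fix $n$ and $\xi\in[0,1)$. Group the words of length $n$ according to the value of $\lfloor B\lambda^{-n}\phi_\omega(0)\rfloor$. Each level set of $K$ is a union of at most $B$ groups.

Let $\Omega$ be a group. If two of its words $\omega,\omega'$ share their first $i-1$ letters, then their positions in \eqref{eq:paths} satisfy
\[
|s_i-s_i'|=\lambda^{1-i}|\phi_\omega(0)-\phi_{\omega'}(0)|\le1/B.
\]
By \eqref{eq:envelope}, there are nonnegative vectors $a(\omega_1\ldots\omega_{i-1})$ of $p$-norm at most $\delta'$ such that
\[
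|u^i_{\omega_i}(s_i)|\le a_{\omega_i}(\omega_1\ldots\omega_{i-1})\qquad\text{for all }\omega\in\Omega.
\]
Summing successively over $\omega_n,\ldots,\omega_1$ gives $\sum_{\omega\in\Omega}|U_\omega(\xi)|^p\le(\delta')^{np}$. By H\"older's inequality,
\[
\sum_{\omega\in\Omega}g_\omega|U_\omega(\xi)|\le(\delta'\|g\|_{p'})^n\Big(\sum_{\omega\in\Omega}\pi_\omega\Big)^{1/p'}.
\]
We sum over the groups in \eqref{eq:paths} and obtain
\[
|z(n+\xi)|\le B(\delta'\|g\|_{p'})^nZ_n\sup_{[0,1)}|z|.
\]
Since $\delta'\Lambda<1$, this tends to zero exponentially, uniformly in $\xi$.
\end{proof}

The rate-free condition and the rate-dependent $L_p$ condition correspond to the two extreme dimensions, $D=0$ and $D=1$.

A simple intermediate case is $p=2$, $g=(1,1)^T$, $(d_1,d_2)=(1,1/2)$ and $\eta=2/3$. The two channels are read on the disjoint parts $[0,1/3)$ and $[1/2,5/6)$ of each period, so the uncertainty can give its whole budget to each of them in turn. The measure $\nu_\pi$ is a rescaled Cantor measure, with $D=\log2/\log3$. We get $\mu_2=2$, which lies strictly between the values $\sqrt2$ and $\sqrt6$ of the two conditions.

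\subsection{Dependence on the rate of the delay}

By Theorem \ref{th:exact} and Proposition \ref{prop:compare}, a system \eqref{eq:diff} with distinct rational lags has $\mu_p=\gamma_p(g^T,1-\eta)$ for every admissible transcendental $\eta$. The next example shows that the exceptional rates can be dense.

\begin{corollary}\label{cor:arith}
Let $p=2$ and $\eta\in[1/4,1/2]$, and consider \eqref{eq:diff} with
\[
z(t)=w_1(t-1-h(t))+4w_2(t-\tfrac45-h(t)).
\]
Then $\mu_2\le\gamma(\eta):=\min_{2\le r\le\infty}(1-\eta)^{-1/r}(1+4^{r'})^{1/r'}$, and the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\mu_2=\gamma(\eta)$.
\item $1-\eta$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.
\end{enumerate}
Moreover, $\mu_2$ is discontinuous on a dense subset of $[1/4,1/2]$, and the set of pairs $(\eta,\delta)$ for which the system is robustly stable is not semialgebraic.
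\end{corollary}
\begin{proof}
Here $(c_1,c_2)=(0,1/5)$, so statement (ii) says that there is no exact overlap. We have $\pi=(1/17,16/17)$ and
\[
H(\pi)<0.23<\log(4/3)\le\log(1/\lambda).
\]
The bound and the equivalence follow from Theorem \ref{th:exact} and Proposition \ref{prop:compare}.

The function $\gamma$ is continuous, and every rational $\eta$ satisfies (ii) by the rational root theorem. Hence $\mu_2$ is discontinuous wherever (ii) fails. To see that these points are dense, let $\lambda\in(1/2,1)$. The greedy algorithm gives an expansion $1=\sum_{i\ge1}e_i\lambda^i$ with $e_i\in\{0,1\}$ and $e_1=1$. The polynomial $\sum_{i\le n}e_ix^i-1$ has derivative at least one on $\R_{\ge0}$, and its value at $\lambda$ tends to zero as $n\to\infty$. Its positive root therefore tends to $\lambda$.

If the stability region were semialgebraic, then its upper envelope $1/\mu_2$ would be a semialgebraic function of $\eta$. Such a function has only finitely many discontinuities.
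\end{proof}

For instance, at $\eta=(3-\sqrt5)/2$ there is a level of uncertainty that the system tolerates, but which destabilizes it at all sufficiently close rational rates, including smaller ones. By the Tarski--Seidenberg theorem, no finite linear or semidefinite program whose data are semialgebraic in $(\eta,\delta)$ can be exact for this example.

When there is an exact overlap and $H(\pi)\ge\log(1/\lambda)$, Theorem \ref{th:exact} still gives the margin, but we do not decide whether $D=1$. This case includes the Bernoulli convolutions with exact overlaps, which are obtained for $q=2$ and $g_1=g_2$.

\section{Conclusion}

The insensitivity of positive systems to time-varying delays does not survive a time-varying uncertainty block with at least two outputs that is bounded in a $p$-norm with $p<\infty$. For any prescribed continuously differentiable periodic output delay with maximal rate in $(0,1)$, the best condition based on the static gain is \eqref{eq:intro}. For the sawtooth difference equations \eqref{eq:diff}, with $p>1$ and uniformly continuous uncertainty, the exact exponent of the rate-dependent factor is given by a R\'enyi dimension.

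Two extensions remain open. One is the case of several uncertainty blocks. The other is the best condition for a prescribed delay when the whole function $G(\kappa)$ is known and is not a monomial. The latter leads to contractions with different ratios that share the same channels of the uncertainty.

\end{document}
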